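# Best Approximate Solutions in the Uniform Norm: A Chebyshev Subspace of Real C[0, 1] with Infinite Dimension and Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an injective bounded linear operator with values in the real space $C[0,1]$. The uniform norm of $Ax-b$ has a unique minimizer for every $b$ exactly when the range of $A$ is a Chebyshev subspace. The Chebyshev subspaces of finite dimension or finite codimension are described by classical theorems. We construct one whose dimension and codimension are both infinite. The construction works in the real space $C(K)$ for every uncountable compact metric space $K$, and the subspace is complemented. Consequently, there is an operator on $C(K)$ of infinite rank, nullity and deficiency whose metric generalized inverse is everywhere defined and single-valued. For this operator the optimal residual is the limit, at all points of $K$ except possibly one, of residuals obtained from finite linear programs. It does not depend continuously on $b$ in the uniform norm.

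*Key words and phrases.* Best approximate solution, inconsistent equation, Chebyshev subspace, metric generalized inverse, uniform approximation.

## 1. Introduction

Consider an operator equation

$$Ax=b, \tag{1}$$

where $A$ is a bounded linear operator between real Banach spaces and $b$ need not lie in the range $R(A)$. Its best approximate solution can be understood in two ways. One may fix projections onto $R(A)$ and the null space $N(A)$ and apply the corresponding linear generalized inverse to $b$. This is the solution calculated by Wolkowicz and Zlobec [16]. Or, following Newman and Odell [11], one may minimize $\|Ax-b\|$ and ask for a unique minimizer of least norm. The second solution depends only on the equation and the norms, but it need not exist, as is observed in [16, Remark 1]. Its theory is therefore usually developed in reflexive, strictly convex spaces; for recent work see Mathé and Hofmann [8].

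The space $C[0,1]$, a setting for integral equations in [16, Section 6], has neither property. Which equations in this space have a solution in the second sense for every $b$? For injective $A$, this asks for the *Chebyshev subspaces* of $C[0,1]$, that is, the subspaces in which every function has exactly one nearest point. There are three cases.

(i) The dimension is finite. Haar's theorem [6] gives the answer.

(ii) The codimension is finite. This case was studied by Phelps [12] and Garkavi [5]. The real space $C[0,1]$ has Chebyshev hyperplanes, but no Chebyshev subspace of finite codimension greater than one.

(iii) The dimension and the codimension are both infinite.

Whether case (iii) occurs at all is a long-standing question, to which we know of no published answer. For the surrounding theory see Cheney and Wulbert [3] and Singer [14], [15]. Our main result, Theorem 1, shows that it does occur, in the real space $C(K)$ for every uncountable compact metric space $K$.

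The two requirements work against each other. Uniqueness requires that no nonzero element of the subspace vanish at all the extremal points of an optimal residual. This forces many extremal points, and a residual with many extremal points tends to jump between its two extreme values. Our subspace is the null space of an operator built in two parts. The first part records the oscillations of a function as its values on a sequence of Cantor sets. The second is a small compact perturbation, which makes any persistent oscillation increase the residual. This gives existence. A choice of the perturbation in general position gives uniqueness.

The perturbation is an infinite version of the lexicographic rule of linear programming, due to Charnes [2] and to Dantzig, Orden and Wolfe [4]. Rapidly decreasing perturbations were used by Read [13] for the opposite purpose of destroying best approximations. The Lipschitz envelope used in Section 5 is that of McShane [9].

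Section 2 contains the notation and the main statement. The subspace is constructed in Sections 3 and 4. Existence is proved in Section 5 and uniqueness in Section 6. In Section 7 we return to equation (1) and calculate the optimal residual.

## 2. Best Approximate Solutions and Chebyshev Subspaces

All spaces are real. We use the following notation:

- $(K,d)$ is an uncountable compact metric space;
- $C(K)$ and $B(K)$ are the spaces of continuous and of bounded Borel functions on $K$, with the supremum norm;
- $C_0(\Delta)$ is the space of continuous functions vanishing at infinity on a locally compact space $\Delta$;
- $\mu(v)=\int v\,d\mu$, and $\|\mu\|$ is the total variation norm of a signed measure $\mu$.

If $V$ is a Chebyshev subspace, $E_Vb$ denotes the point of $V$ nearest to $b$. From now on, the *best approximate solution* of (1) means the unique element of least norm among the minimizers of $\|Ax-b\|$, when there is one. In [16] this is called the $X,Y$-best approximate solution. The map sending $b$ to this element is the *metric generalized inverse* of $A$.

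Besides the basic theorems of functional analysis, we need three standard facts; see [7] for the first and [1, Chapter 4] for the others.

(F1) $K$ contains a Cantor set, and every nonempty compact metric space is a continuous image of the Cantor set.

(F2) (Borsuk.) For every nonempty closed $T\subset K$ there is a linear extension operator $C(T)\to C(K)$ of norm one.

(F3) (Milutin.) $C(K)$ is isomorphic to $C[0,1]$. The latter is also isomorphic to its closed hyperplanes.

**THEOREM 1.** *Let $K$ be an uncountable compact metric space. Then the real space $C(K)$ contains a complemented Chebyshev subspace $V$ such that both $V$ and $C(K)/V$ are isomorphic to $C(K)$. In particular, $V$ has infinite dimension and infinite codimension.*

The proof occupies Sections 3–6. Together with (i) and (ii), the theorem completes the list of possibilities on an interval.

**COROLLARY 1.** *The pairs (dimension, codimension) of Chebyshev subspaces of the real space $C[0,1]$ are exactly $(n,\infty)$ for $n=0,1,2,\dots$, together with $(\infty,0)$, $(\infty,1)$ and $(\infty,\infty)$.*

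## 3. An Operator Which Records Oscillations

Choose a point $t_*\in K$ and pairwise disjoint sets
$$T_n=\Delta_n\cup\{u_n\}\subset K\setminus\{t_*\},\qquad n=1,2,\dots,$$
where $\Delta_n$ is a Cantor set, $u_n\notin\Delta_n$, and $\max_{t\in T_n}d(t,t_*)\to0$. We require that the closed set $T=\{t_*\}\cup\bigcup_nT_n$ have a dense and uncountable complement $\Omega$. This is achieved by making all the choices in a nowhere dense Cantor subset of a Cantor set in $K$.

Put $\Delta=\bigcup_n\Delta_n$. This is a locally compact space in which each $\Delta_n$ is compact and open. Symbols such as $\Delta_{\le n}$ and $T_{>n}$ denote unions over the indicated indices.

Define the compact subsets of $\Omega$
$$L_n=\Big\{p: d(p,T)\ge \frac1n\Big\},\qquad S_n=\Big\{p:\frac1{n+2}\le d(p,T)\le\frac1{n+1}\Big\}.$$
Thus $L_n\cap S_n=\emptyset$ and $S_n\subset L_{n+2}$. After rescaling the metric we may assume $L_1\ne\emptyset$. Fix points $q_n\in L_n$ such that every point of some dense subset of $\Omega$ occurs infinitely often in the sequence $(q_n)$.

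For each $n$ we now construct finitely many *tests of level $n$*. A test is a pair $(B,a)$, where $B$ is a nonempty compact subset of $L_n\cup S_n$ and $a$ is a point, called its *anchor*. We also construct a continuous map $\pi:\Delta_n\to L_n\cup S_n$ and a finite partition of $\Delta_n$ into compact open *pieces*. Suppose that the levels below $n$ have been constructed.

*Step 1. Boundary tests.* There are none if $n\le2$. If $n\ge3$, put
$$\rho_n=\frac2n+\max_{t\in T}d(t,T_{\le n-2}).$$
These numbers decrease to zero. Let $a$ run through a finite $1/n$-net in $T_{\le n-2}$. Whenever $B=\{p\in S_n:d(p,a)\le\rho_n\}$ is nonempty, take $(B,a)$ as a *boundary test*. These sets $B$ cover $S_n$.

*Step 2. A finite set and a scale.* Let $F_n$ consist of

- the points $q_1,\dots,q_n$;
- all anchors of levels below $n$ which lie in $\Omega$;
- the points $\pi a$, where $a\in\Delta$ is an anchor of a boundary test of level at most $n$.

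The anchors in the second item come from Step 3 and lie in $L_{n-1}$. Those in the third lie in $\Delta_{\le n-2}$. Hence $F_n\subset L_n$.

Put $\Sigma_n=\Delta_{<n}\cup F_n$. Regard each point of $F_n$ as a piece, and let $\pi$ be the identity on $F_n$. Choose $0<\delta_n\le1$ with the following property.

> (P) If $t,t'\in\Sigma_n$ and $d(\pi t,\pi t')\le\delta_n$, then there are $s,s'$, in the pieces of $t,t'$ respectively, such that $d(s,t)<1/n$, $d(s',t')<1/n$ and $\pi s=\pi s'$.

Such a number exists. The pairs $(t,t')$ which satisfy the conclusion form an open subset of $\Sigma_n\times\Sigma_n$, and the continuous function $d(\pi t,\pi t')$ has no zero on its compact complement.

*Step 3. Interior tests.* Let $a$ run through a finite $\delta_n/(2n)$-net in $L_n$. Take $(B,a)$, with $B=\{p\in L_n:d(p,a)\le\delta_n/n\}$, as an *interior test*. Any two points of $L_n$ at distance at most $\delta_n/(2n)$ lie together in one of these sets.

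*Step 4. The pieces.* Partition $\Delta_n$ into compact open Cantor sets, two for each test $(B,a)$ of level $n$. Using (F1), let $\pi$ map each of the two pieces continuously onto $B$. On both put $a(t)=a$. Put $\alpha(t)=1/8$ on one and $\alpha(t)=-1/8$ on the other.

This completes the construction. For $v\in B(K)$ define

$$Q_0v(t)=v(t)-v(u_n)-\alpha(t)\big[v(\pi t)-v(a(t))\big],\qquad t\in\Delta_n. \tag{2}$$

The distances $d(t,u_n)$ and $d(\pi t,a(t))$ tend to zero uniformly for $t\in\Delta_n$ as $n\to\infty$. Hence $Q_0$ maps $C(K)$ into $C_0(\Delta)$.

The equation $Q_0v=z$ can be written as

$$v(t)=v(u_n)+\alpha(t)\big[v(\pi t)-v(a(t))\big]+z(t),\qquad t\in\Delta_n. \tag{3}$$

Here $\pi t\in\Omega$ and $a(t)\in\Omega\cup T_{\le n-2}$. Once $v$ is given off $\Delta$, formula (3) therefore determines it successively on $\Delta_1,\Delta_2,\dots$.

## 4. The Perturbed Operator and Its Null Space

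Let $\chi_1,\chi_2,\dots$ enumerate the characteristic functions of the compact open subsets of $\Delta$. Their span is dense in $C_0(\Delta)$. Put
$$P_n=\sum_{i=1}^n2^{-ni}\chi_i,\qquad \beta_n(v)=v(u_n)+v(q_n).$$
Each $P_n$ is locally constant, has compact support, and satisfies $0\le P_n\le1$.

**LEMMA 1.** *For every nonzero finite signed measure $\lambda$ on $\Delta$ there is $\sigma\in\{-1,1\}$ such that*

$$\sigma\lambda(P_n)\ge2^{-n^2}\quad\text{for all sufficiently large } n. \tag{4}$$

*Proof.* Let $i$ be the first index with $\lambda(\chi_i)\ne0$. Then $2^{ni}\lambda(P_n)\to\lambda(\chi_i)$. Take for $\sigma$ the sign of this limit. □

Our operator will be

$$Qv=Q_0v+\sum_{j=1}^\infty\varepsilon_j\beta_j(v)P_j, \tag{5}$$

with positive numbers $\varepsilon_j$ chosen successively. Suppose that $\varepsilon_1,\dots,\varepsilon_{n-1}$ are known. For $v\in B(K)$ and $\xi\in\mathbb R$, put
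$$G_n(v,\xi)=\Big(Q_0v+\sum_{j<n}\varepsilon_j\beta_j(v)P_j+\xi P_n\Big)\Big|_{\Delta_{\le n}}.$$
The next lemma says that prescribing the zeros of $v$ can affect the equation $G_n(v,\xi)=0$ in only finitely many relevant ways. We give $\mathbb R^2$ the maximum norm.

**LEMMA 2.** *There are a finite family $\mathcal W_n$ of linear subspaces of $\mathbb R^2$ and a constant $H_n\ge1$ such that to every closed set $Z\subset K$ there corresponds $W\in\mathcal W_n$ with the following properties.*

(a) *If $v\in B(K)$ vanishes on $Z$ and $\xi\in\mathbb R$, then*
$$\operatorname{dist}\big((\beta_n(v),\xi),W\big)\le H_n\|G_n(v,\xi)\|.$$

(b) *For every $(r,\xi)\in W$ there is $v\in B(K)$, vanishing on $Z$, with*
$$\beta_n(v)=r,\qquad G_n(v,\xi)=0,\qquad \|v\|\le H_n\|(r,\xi)\|.$$

*Proof.* Let $E$ be the finite set consisting of $u_1,\dots,u_n$, $q_1,\dots,q_n$ and all anchors of levels at most $n$. For $t\in\Delta_l$, $l\le n$, define a linear form on $\mathbb R^E\times\mathbb R$ by
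$$\ell_t(w,\xi)=w(u_l)-\alpha(t)w(a(t))-\sum_{j<n}\varepsilon_j\beta_j(w)P_j(t)-\xi P_n(t).$$
Then

$$G_n(v,\xi)(t)=v(t)-\alpha(t)v(\pi t)-\ell_t(v|_E,\xi). \tag{6}$$

The pair $(\alpha(t),\ell_t)$ is locally constant on the compact set $\Delta_{\le n}$, so it takes finitely many values.

For $p\in\Omega$, let $\Phi(p)$ be the set of the following linear forms:

- $0$, if $p\in Z$;
- $w(p)$, if $p\in E$;
- $-\ell_t/\alpha(t)$, for each $t\in Z\cap\Delta_{\le n}$ with $\pi t=p$;
- $(w(t)-\ell_t)/\alpha(t)$, for each $t\in E\cap\Delta$ with $\pi t=p$.

All these forms belong to one finite set, independent of $p$ and $Z$. Let $\widetilde W$ be the solution space of the system

$$w|_{E\cap Z}=0,\qquad (\varphi-\varphi')(w,\xi)=0\quad(p\in\Omega;\ \varphi,\varphi'\in\Phi(p)). \tag{7}$$

This system has finitely many distinct equations, and only finitely many such systems arise as $Z$ varies. Let $W$ be the image of $\widetilde W$ under $(w,\xi)\mapsto(\beta_n(w),\xi)$. The possible spaces $W$ form $\mathcal W_n$.

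To prove (a), put $w=v|_E$ and $\eta=\|G_n(v,\xi)\|$. By (6),
$$|\varphi(w,\xi)-v(p)|\le8\eta\qquad\text{for all }\varphi\in\Phi(p).$$
Thus $(w,\xi)$ satisfies each equation of (7) with error at most $16\eta$. Its distance from $\widetilde W$ is therefore at most a constant times $\eta$. Since there are finitely many systems, one constant serves for all $Z$.

To prove (b), choose $(w,\xi)\in\widetilde W$ with $\beta_n(w)=r$ and with norm at most a constant times $\|(r,\xi)\|$. Again the constant can be taken independent of $Z$. For $p\in\Omega$, let $v(p)$ be the common value at $(w,\xi)$ of the forms in $\Phi(p)$, or zero if $\Phi(p)$ is empty. This function is Borel, because each set $\{p:\varphi\in\Phi(p)\}$ is a finite union of compact sets and possibly $Z\cap\Omega$. Next put
$$v(u_l)=w(u_l)\quad(l\le n),\qquad v(t)=\alpha(t)v(\pi t)+\ell_t(w,\xi)\quad(t\in\Delta_{\le n}),$$
and let $v=0$ at all remaining points. The definition of $\Phi(p)$ and (7) give $v|_E=w$ and $v|_Z=0$. Hence $G_n(v,\xi)=0$ by (6). The norm bound follows because only finitely many forms are involved. □

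We now choose the coefficients. Along with $\varepsilon_n$ we define positive numbers $\kappa_n$ and $\theta_n$. Take
$$0<\varepsilon_n\le2^{-n}\min\{1/8,\theta_1,\dots,\theta_{n-1}\}$$
so that $(1,\varepsilon_n)$ lies on none of the lines in $\mathcal W_n$. Then choose $\kappa_n\ge1$ with

$$\operatorname{dist}\big((1,\varepsilon_n),W\big)\ge1/\kappa_n\qquad(W\in\mathcal W_n,\ W\ne\mathbb R^2), \tag{8}$$

and put $\theta_n=2^{-n^2}\varepsilon_n/(n\kappa_nH_n)$. These choices ensure that

$$\sum_j\varepsilon_j\le\frac18,\qquad \eta_n:=\sum_{j>n}\varepsilon_j\le\frac{2^{-n^2}\varepsilon_n}{n\kappa_nH_n}. \tag{9}$$

Formula (5) now defines $Qv$ for every $v\in B(K)$, and $\|Qv\|\le3\|v\|$. The operator $Q$ maps $C(K)$ into $C_0(\Delta)$. Note that $Qv$ does not involve the value $v(t_*)$. Define
$$V=\{y\in C(K):Qy=0\}.$$

**LEMMA 3.** *The operator $Q$ maps $C(K)$ onto $C_0(\Delta)$. The subspace $V$ is complemented, and both $V$ and $C(K)/V$ are isomorphic to $C(K)$.*

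*Proof.* Extend $z\in C_0(\Delta)$ by zero to $T$, and then to $K$ by (F2). This defines a linear isometry $U:C_0(\Delta)\to C(K)$. By (2), (5) and (9),
$$\|QU-I\|\le\tfrac14+\tfrac14<1.$$
Hence $QU$ is invertible. It follows that $Q$ is onto and $C(K)=V\oplus R(U)$.

Let $V_0$ consist of the continuous functions which are constant on each $T_n$. It is the null space of the operator $C(K)\to C_0(\Delta)$ which sends $v$ to $v(t)-v(u_n)$, $t\in\Delta_n$. Since $U$ is a right inverse of this operator, $C(K)=V_0\oplus R(U)$. Thus $V$ is isomorphic to $V_0$.

Now $V_0$ is a closed subalgebra which contains the constants and separates the points of the uncountable set $\Omega$. It is therefore isometric to $C(K')$ for an uncountable compact metric space $K'$. Also, $C(K)/V$ is isomorphic to $C_0(\Delta)$, which is a hyperplane in $C(\Delta\cup\{t_*\})$. Both isomorphisms now follow from (F3). □

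## 5. Existence of a Nearest Point

Throughout this section and the next, fix $b\in C(K)\setminus V$ and put $m=\operatorname{dist}(b,V)>0$. By the Hahn–Banach theorem there is a measure $\mu$ annihilating $V$ with $\|\mu\|=1$ and $\mu(b)=m$. By Lemma 3, there is a nonzero finite measure $\lambda$ on $\Delta$ such that

$$\mu(v)=\lambda(Qv) \tag{10}$$

for all $v\in C(K)$. Both sides respect bounded pointwise convergence of sequences, so (10) holds for all $v\in B(K)$. Let $\sigma$ be the sign given by Lemma 1.

We first find an optimal residual among Borel functions and then prove that it is continuous. Let $D$ be the countable set of all points $u_n$, $q_n$ and all anchors.

**LEMMA 4.** *Suppose that $e_k\in b+V$, that $\|e_k\|\to m$, and that $e_k$ converges at every point of $D$. Then there is $e\in B(K)$ such that*

$$Qe=Qb,\qquad\|e\|\le m, \tag{11}$$

*and $e(p)=\lim_k e_k(p)$ wherever this limit exists.*

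*Proof.* Put $e(t)=\liminf_k e_k(t)$ at the points $t\in\Delta$ with $\alpha(t)<0$, and $e=\limsup_k e_k$ elsewhere. For fixed $t\in\Delta$, the equation $Qe_k(t)=Qb(t)$ has the form
$$e_k(t)=\alpha(t)e_k(\pi t)+c_k.$$
The number $c_k$ depends on $e_k$ only through its values on $D$. By dominated convergence it tends to the corresponding expression for $e$. Taking the upper limit if $\alpha(t)>0$, and the lower limit if $\alpha(t)<0$, gives $Qe(t)=Qb(t)$. □

**PROPOSITION 1.** *Every $e\in B(K)$ satisfying* (11) *becomes continuous on $K$ when its value at $t_*$ is replaced by $\sigma m$.*

*Proof.* Put $z=Q_0e$. By (5) and (11), $z\in C_0(\Delta)$. In particular, $z$ is uniformly continuous; let $\omega$ be its modulus of continuity. Define
$$\zeta_n=\sup_{t\in\Delta_{\ge n}}|z(t)|,\qquad J_n=m-\sigma e(u_n),\qquad J=\limsup_{n\to\infty} J_n.$$
Then $\zeta_n\to0$ and $0\le J\le2m$. We also use the quantities
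$$\operatorname{osc}_n(v)=\max_{(B,a)\text{ of level }n}\ \sup_{p\in B}|v(p)-v(a)|,$$
$$\psi(\rho)=\sup\{|e(t)-e(t')|:t,t'\in T\setminus\{t_*\},\ d(t,t')\le\rho\}.$$
The main task is to show that $J=0$.

*Step 1. The numbers $J_n$ control the oscillation of $e$.* Let $(B,a)$ be a test of level $n$ and let $p\in B$. There is a point $t$ with $\pi t=p$ in each of the two pieces belonging to this test. Choose the one for which $\sigma\alpha(t)[e(p)-e(a)]\ge0$. Since $\sigma e(t)\le m$, formula (3) gives

$$\tfrac18\operatorname{osc}_n(e)\le J_n+\zeta_n. \tag{12}$$

Another application of (3) gives

$$m-2(J_n+\zeta_n)\le\sigma e(t)\le m\qquad(t\in T_n). \tag{13}$$

We claim that

$$\lim_{\rho\to0}\psi(\rho)\le2J. \tag{14}$$

Given $\epsilon>0$, choose $N$ such that $J_l+\zeta_l\le J+\epsilon$ for $l\ge N$. Let $t,t'$ be distinct points of $T\setminus\{t_*\}$ with $d(t,t')\le\rho$. If $\rho$ is small, then either both belong to $T_{\ge N}$, or both belong to one piece of $\Delta_{<N}$.

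In the first case, (13) gives $|e(t)-e(t')|\le2(J+\epsilon)$. In the second case $\pi t,\pi t'\in L_{N+1}$. For small $\rho$, the uniform continuity of $\pi$ on $\Delta_{<N}$ places these two points in the set of one interior test of level $N+1$. By (3) and (12),
$$|e(t)-e(t')|\le\tfrac28\operatorname{osc}_{N+1}(e)+\omega(\rho)\le2(J+\epsilon)+\omega(\rho).$$
This proves (14).

*Step 2. The admissible values at a point.* Fix $n\ge4$ so large that (4) holds and $\zeta_n\le m/2$. We shall construct a competitor $e'$ with $Q_0e'=z$ and $\|e'\|\le m$, for which $\operatorname{osc}_n(e')$ is small.

For $t\in\Delta_l$, $l<n$, define the interval
$$I_t=\big\{r\in\mathbb R:\ |e(u_l)+\alpha(t)[r-e(a(t))]+z(t)|\le m\big\}.$$
For $t\in F_n$, put $I_t=\{e(t)\}$. Then $e(\pi t)\in I_t$ for every $t\in\Sigma_n$. On each piece, the endpoints of $I_t$ are continuous functions of $t$ with modulus of continuity at most $8\omega$.

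For $p\in\Omega$, put
$$I(p)=[-m,m]\cap\bigcap_{t\in\Sigma_n,\ \pi t=p}I_t=[g(p),h(p)].$$
This interval contains $e(p)$. Since $\Sigma_n$ is compact, $g$ is upper semicontinuous and $h$ is lower semicontinuous. We have

$$g(p')\le h(p)+16\omega(1/n)\qquad\text{if }d(p,p')\le\delta_n. \tag{15}$$

This is immediate if $g(p')=-m$ or $h(p)=m$. Otherwise $g(p')=\min I_{t'}$ and $h(p)=\max I_t$ for some $t,t'\in\Sigma_n$ with $\pi t=p$ and $\pi t'=p'$. Take $s,s'$ from (P). Both $I_s$ and $I_{s'}$ contain $e(\pi s)$, so $\min I_{s'}\le\max I_s$. Replacing $s,s'$ by $t,t'$ changes each endpoint by at most $8\omega(1/n)$, which proves (15).

*Step 3. The competitor on $\Omega$.* Put
$$\tau(p)=\sup_{p'\in\Omega}\Big(g(p')-\frac{2m}{\delta_n}d(p,p')\Big).$$
This function is Lipschitz with constant $2m/\delta_n$. The terms with $d(p,p')>\delta_n$ are at most $-m$, so (15) gives
$$g\le\tau\le h+16\omega(1/n).$$
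On $\Omega\setminus S_n$ define $e'=\min\{\tau,h\}$. Then $e'(p)\in I(p)$ and $\tau-16\omega(1/n)\le e'\le\tau$. Since $L_n\cap S_n=\emptyset$, every interior test $(B,a)$ of level $n$ satisfies

$$|e'(p)-e'(a)|\le\frac{2m}{n}+16\omega(1/n)\qquad(p\in B). \tag{16}$$

Now order the boundary tests of level $n$. For $p\in S_n$, let $a_p$ be the anchor of the first one whose set contains $p$. Define $e'(p)$ to be the point of $I(p)$ nearest to $e(a_p)$. The resulting function on $\Omega$ is Borel.

Suppose that $p\in S_n$, $t\in\Sigma_n$ and $\pi t=p$. Then $t$ lies in a piece belonging to a boundary test of level $n-1$, because $\pi$ maps all other pieces of $\Sigma_n$ into $L_n$. Since $|e(u_{n-1})|\le m$, the interval $I_t$ contains $e(a(t))-z(t)/\alpha(t)$. Also $d(a(t),a_p)\le2\rho_{n-1}$. Hence
$$\operatorname{dist}(e(a_p),I_t)\le\psi(2\rho_{n-1})+8\zeta_{n-1}.$$
The distance from a real number to a nonempty intersection of closed intervals is the supremum of its distances to those intervals. As $e(a_p)\in[-m,m]$, the same bound holds for $|e'(p)-e(a_p)|$. Consequently, every boundary test $(B,a)$ of level $n$ satisfies

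$$|e'(p)-e(a)|\le2\psi(2\rho_{n-1})+8\zeta_{n-1}\qquad(p\in B). \tag{17}$$

*Step 4. The competitor on $T$.* For $l<n$, put $e'(u_l)=e(u_l)$ and
$$e'(t)=e(u_l)+\alpha(t)[e'(\pi t)-e(a(t))]+z(t)\qquad(t\in\Delta_l).$$
Then $|e'(t)|\le m$, because $e'(\pi t)\in I_t$.

We have $e'=e$ on $F_n$. It follows that $e'(a)=e(a)$ for every anchor of level below $n$ and for every anchor of a boundary test of level $n$. Indeed, such an anchor is a point of $F_n$, or some $u_l$ with $l<n$, or a point $a\in\Delta_{<n}$ with $\pi a\in F_n$. In the last case the assertion follows by comparing the preceding formula with (3). Therefore $Q_0e'=z$ on $\Delta_{<n}$, and (16) and (17) give

$$\gamma_n:=\operatorname{osc}_n(e')\le2\psi(2\rho_{n-1})+8\zeta_{n-1}+16\omega(1/n)+\frac{2m}{n}. \tag{18}$$

Also $\gamma_n\le2m$, so that $\gamma_n/8+\zeta_n\le m$. Put
$$e'(u_n)=\sigma\big(m-\gamma_n/8-\zeta_n\big),\qquad e'(u_l)=0\quad(l>n),\qquad e'(t_*)=0,$$
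and define $e'$ successively on $\Delta_n,\Delta_{n+1},\dots$ by (3). On $\Delta_n$ we have $|e'|\le m$ by the choice of $e'(u_n)$. On the later sets we have inductively $|e'|\le m/4+\zeta_n\le m$. Thus
$$e'\in B(K),\qquad\|e'\|\le m,\qquad Q_0e'=Q_0e.$$

*Step 5. Comparison.* We have $\beta_j(e'-e)=0$ for $j<n$. Since $q_n\in F_n$,
$$\beta_n(e'-e)=\sigma\big(J_n-\gamma_n/8-\zeta_n\big).$$
By (10) and (11), $\mu(e)=m$, whereas $\mu(e')\le m$. Hence
$$0\ge\lambda\big(Q(e'-e)\big)\ge\varepsilon_n\,\sigma\lambda(P_n)\big(J_n-\gamma_n/8-\zeta_n\big)-4m\|\lambda\|\eta_n.$$
Using (4) and (9), we obtain
$$J_n\le\gamma_n/8+\zeta_n+4m\|\lambda\|/n$$
for all large $n$. By (14) and (18), $\limsup_n\gamma_n\le4J$. Therefore $J\le J/2$, and so $J=0$.

*Step 6. Continuity.* By (12), $\operatorname{osc}_n(e)\to0$. For every large $n$, a given point of $\Omega$ has a neighborhood contained in the set of an interior test of level $n$. Thus $e$ is continuous on $\Omega$.

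Put $e(t_*)=\sigma m$. By (13) and (14), the restriction of $e$ to $T$ is continuous. Finally, let $p_k\in\Omega$ tend to $t\in T$. For large $k$ we have $p_k\in S_{n_k}$, where $n_k\to\infty$. The boundary tests provide anchors $a_k\in T$ with
$$d(p_k,a_k)\le\rho_{n_k},\qquad|e(p_k)-e(a_k)|\le\operatorname{osc}_{n_k}(e).$$
Hence $e(p_k)\to e(t)$. □

**COROLLARY 2.** *The function $b$ has a nearest point in $V$. Every $e\in b+V$ with $\|e\|=m$ satisfies $e(t_*)=\sigma m$.*

*Proof.* Take $e_k\in b+V$ with $\|e_k\|\to m$, and pass to a subsequence converging on $D$. Lemma 4 and Proposition 1 give a continuous $e$ satisfying (11), since changing $e(t_*)$ does not change $Qe$. Then $b-e$ is a nearest point in $V$. The last assertion follows from Proposition 1, because $t_*$ is not isolated. □

## 6. Uniqueness of the Nearest Point

Lemma 2 concerns finitely many levels. In order to apply it, we show that $\lambda$ has very little mass on the remaining ones.

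**LEMMA 5.** *For all sufficiently large $n$, $\ |\lambda|(\Delta_{>n})\le3\|\lambda\|\eta_n$.*

*Proof.* Take $e\in b+V$ with $\|e\|=m$. Since $\mu(e)=m$ and $\|\mu\|=1$,

$$e=m\,\frac{d\mu}{d|\mu|}\qquad|\mu|\text{-almost everywhere}. \tag{19}$$

As $e$ is continuous and $e(t_*)=\sigma m$, the measure $\sigma\mu$ is nonnegative near $t_*$. In particular, it is nonnegative on $T_{>n}$ for large $n$.

Let $v=0$ off $T_{>n}$, let $v(u_l)=1$ for $l>n$, and define successively
$$v(t)=1-\alpha(t)v(a(t))\qquad(t\in\Delta_{>n}).$$
By induction, $3/4\le v\le2$ on $T_{>n}$. Moreover $Q_0v=0$, so $Qv=\sum_{j>n}\varepsilon_jP_j$. By (10),
$$\tfrac34|\mu|(T_{>n})\le|\mu(v)|\le\|\lambda\|\eta_n.$$

Next let $f$ be a Borel function on $\Delta$ which vanishes on $\Delta_{\le n}$ and satisfies $|f|\le1$. Let $v'=0$ off $\Delta_{>n}$, and define successively
$$v'(t)=f(t)-\alpha(t)v'(a(t))\qquad(t\in\Delta_{>n}).$$
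Then $|v'|\le2$ and $Qv'=f$. Hence
$$|\lambda(f)|=|\mu(v')|\le2|\mu|(T_{>n})\le3\|\lambda\|\eta_n.$$
Taking the supremum over $f$ completes the proof. □

**PROPOSITION 2.** *The function $b$ has only one nearest point in $V$.*

*Proof.* Let $e_1,e_2\in b+V$ both have norm $m$. Put $y=e_1-e_2\in V$, and let $Z$ be the zero set of $y$. Formula (19) holds for both residuals, so $\mu$ is concentrated on $Z$. Let $W_n\in\mathcal W_n$ correspond to $Z$ as in Lemma 2.

We first show that $W_n\ne\mathbb R^2$ for all large $n$. If $W_n=\mathbb R^2$, apply Lemma 2(b) to the vector $(0,-1)$. We obtain a function $v$ which vanishes on $Z$, has norm at most $H_n$, and satisfies
$$Qv-P_n=\sum_{j>n}\varepsilon_j\beta_j(v)P_j\qquad\text{on }\Delta_{\le n}.$$
Thus $|Qv-P_n|\le2H_n\eta_n$ on $\Delta_{\le n}$, while $|Qv-P_n|\le4H_n$ everywhere. Also $\lambda(Qv)=\mu(v)=0$. For large $n$, Lemma 5 and (9) now give
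$$|\lambda(P_n)|\le2H_n\eta_n\|\lambda\|+12H_n\eta_n\|\lambda\|\le\frac{14\|\lambda\|}{n}\,2^{-n^2}.$$
This contradicts (4) when $n$ is large.

Next apply Lemma 2(a) to $y$, with $\xi=\varepsilon_n\beta_n(y)$. Since $Qy=0$, we have $\|G_n(y,\xi)\|\le2\eta_n\|y\|$. By (8) and (9), for all large $n$,
$$|\beta_n(y)|\le\kappa_n\operatorname{dist}\big(\beta_n(y)(1,\varepsilon_n),W_n\big)\le2\kappa_nH_n\eta_n\|y\|\le\frac{2\|y\|}{n}.$$
Hence $y(u_n)+y(q_n)\to0$. But $y(u_n)\to y(t_*)$, and every point of a dense subset of $K$ occurs infinitely often among the $q_n$. Therefore $y$ is identically equal to $-y(t_*)$. Evaluating at $t_*$ gives $y=0$. □

*Proof of Theorem* 1. An element of $V$ is its own unique nearest point. For every other $b$, Corollary 2 and Proposition 2 apply. Thus $V$ is a Chebyshev subspace. The remaining assertions are in Lemma 3. □

## 7. Operator Equations and the Calculation of the Residual

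We return to equation (1). The subspace $V$ and the point $t_*$ are those constructed above.

**THEOREM 2.** (*Existence of the metric generalized inverse.*) *Let $K$ be an uncountable compact metric space. There is a bounded linear operator $A$ on the real space $C(K)$ whose range and null space are closed, complemented, and of infinite dimension and codimension, such that* (1) *has a best approximate solution for every $b\in C(K)$.*

*Proof.* By Lemma 3 there is an isomorphism $\Gamma$ of $C_0(\Delta)$ onto $V$. Put $A=\Gamma Q$, so that $N(A)=R(A)=V$. The minimizers of $\|Ax-b\|$ are the solutions of $Ax=E_Vb$. They form a coset $x_0+V$, which has the unique element $x_0-E_Vx_0$ of least norm. □

This operator satisfies the standing assumptions of [16], so it has bounded linear generalized inverses $A^+$. For any of them, the expression $(I-E_{N(A)})A^+E_{R(A)}b$ of [16, Remark 1] is defined for all $b$ and gives the best approximate solution. Any isomorphism of $C(K)$ onto $V$ gives an injective operator of infinite rank and deficiency for which the best approximate solution always exists.

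The optimal residual can be obtained from finite systems, in the spirit of [16, Sections 5 and 6]. Let $A$ be a bounded linear operator from a separable Banach space $X$ onto $V$, and let $b\in C(K)$. Take increasing finite dimensional subspaces $X_k$ with dense union in $X$. By compactness there are finite sets $K_k\subset K$ such that
$$\|f\|\le\Big(1+\frac1k\Big)\max_{p\in K_k}|f(p)|\qquad\text{for all }f\in A(X_k)+\mathbb Rb.$$
Let $x_k$ be any solution of the finite linear program

$$\min_{x\in X_k}\ \max_{p\in K_k}|b(p)-Ax(p)|. \tag{20}$$

**THEOREM 3.** (*Convergence of the residuals.*) *For $A$, $b$ and $x_k$ as above, $\|b-Ax_k\|\to\operatorname{dist}(b,V)$ and*
$$Ax_k(p)\to E_Vb(p)\qquad\text{for every }p\in K\setminus\{t_*\}.$$
*In particular, if $K=[0,1]$, then $Ax_k\to E_Vb$ in $L_r[0,1]$ for $1\le r<\infty$. The map $b\mapsto E_Vb(t_*)$ is not continuous on $C(K)$.*

*Proof.* Put $e_k=b-Ax_k$ and $m=\operatorname{dist}(b,V)$. Then
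$$m\le\|e_k\|\le\Big(1+\frac1k\Big)\operatorname{dist}\big(b,A(X_k)\big)\to m.$$
If $m=0$, the convergence is uniform. Suppose that $m>0$, and fix $p\ne t_*$. Every subsequence of $(e_k)$ has a further subsequence which converges on $D\cup\{p\}$. By Propositions 1 and 2, the function which Lemma 4 assigns to it equals $b-E_Vb$ off $t_*$. Hence $e_k(p)\to(b-E_Vb)(p)$. Convergence in $L_r$ follows by dominated convergence.

By Corollary 2, the function
$$b\longmapsto\frac{(b-E_Vb)(t_*)}{\operatorname{dist}(b,V)}$$
takes only the values $\pm1$ on $C(K)\setminus V$. It is odd, and its domain is connected because $V$ has codimension greater than one. It is therefore discontinuous, and so is $b\mapsto E_Vb(t_*)$. □

*Remark* 1. Theorem 3 concerns the residuals. It gives no rate and does not assert that the vectors $x_k$ converge. We also leave open whether the real space $C[0,1]$ has a Chebyshev subspace of infinite dimension and codimension whose nearest point map is continuous.
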